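\documentclass[12pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,fullpage,natbib}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newcommand{\row}{{\rm r}}
\newcommand{\col}{{\rm c}}
\newcommand{\op}{{\rm op}}
\newcommand{\E}{{\rm E}}
\newcommand{\one}{{\bf 1}}
\DeclareMathOperator{\tr}{tr}

\begin{document}

\title{The size of the test for nodal dependence\\ when the mean is estimated}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The likelihood ratio test of Volfovsky and Hoff detects row and column
correlation in a single $m\times m$ normal data matrix, and is exact when the
mean is known. For a regression mean they apply it to least squares residuals,
and report simulations suggesting that it stays asymptotically valid. We
determine how far this is true. For $k<m$ fixed regressors and null variances
within a factor $\kappa$ of one another, we find the worst-case size of the test
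up to an error that vanishes as $m\to\infty$, uniformly in $k$ and $\kappa$. The
test is asymptotically valid for all such designs and variances if and only if
$k\kappa=o(m\sqrt{\log m})$ and $\log\{m/(m-k)\}=o(\sqrt{\log m})$. The worst
case is attained by fitting a separate mean to each of $k$ groups of receivers.
Thus an intercept alone can drive the size to one under strong
heteroscedasticity, whereas any $0.99m$ regressors are asymptotically harmless
when $\kappa$ is bounded. The proof also gives the sharp range of $k$ for which
the central limit theorem for the log determinant of a standard normal matrix
survives $k$ arbitrary homogeneous linear constraints.

\medskip\noindent
KEY WORDS: Networks; Matrix normal; Regression residuals; Least favorable
design; Random determinant
\end{abstract}

\section{Introduction}

Measurements of a directed relation among $m$ nodes, such as trade among
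countries, form a square matrix $Y$ whose rows are senders and whose columns are
receivers. Part of the variation in such a matrix can usually be explained by
covariates. Before adding latent factors or blocks to a regression model, an
analyst will want to know whether any dependence among the senders or among the
receivers is left to explain.

\citet{vh} gave a test for this purpose that needs only one matrix. They take
${\rm vec}(Y)$ to be normal with mean zero and covariance
$\Sigma_\col\otimes\Sigma_\row$, and test the hypothesis $H_0$ that both factors
are diagonal. They show that the likelihood ratio statistic $T(Y)$ is finite,
and that its null distribution is free of the unknown row and column variances.
To allow for covariates, they fit the mean by ordinary least squares (OLS) and
refer the statistic of the residual matrix to the same null distribution. On the
evidence of simulations, they suggest in their Section 4.1 that this leaves the
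limiting distribution and the level unchanged.

In this article we find the exact range in which that suggestion is correct. The
null model is
\begin{equation}\label{eq:model}
Y=\beta_1X_1+\dots+\beta_kX_k+\epsilon,\qquad
\epsilon=D_\row^{1/2}ZD_\col^{1/2},
\end{equation}
where $X_1,\dots,X_k$ are fixed, linearly independent $m\times m$ matrices,
$D_\row$ and $D_\col$ are positive diagonal matrices, and $Z$ is a standard
normal matrix, meaning that its entries are independent $N(0,1)$. The
\emph{variance ratio} is the largest variance of an entry of $Y$ divided by the
smallest. Let $\alpha_m(k,\kappa)$ be the supremum of the rejection probability
of the nominal level $\alpha$ residual test, over all designs with $k$
regressors and all variance ratios at most $\kappa$. We prove that, uniformly in
$1\le k<m$ and $\kappa\ge1$,
\begin{equation}\label{eq:main}
\alpha_m(k,\kappa)=\E\,\Phi\left(\frac{1}{\sqrt{2\log m}}
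\left[\frac{(\kappa-1)^2}{4\kappa}\,\frac{\chi^2_k}{m}+\log\frac{m}{m-k}\right]
-z_\alpha\right)+o(1)
\end{equation}
as $m\to\infty$, where $\Phi$ is the standard normal distribution function and
$\Phi(z_\alpha)=1-\alpha$. At $k=m$ the worst-case size is exactly one. The
lower bound in \eqref{eq:main} comes from an explicit design, which for $k=1$ is
just an intercept. The upper bound shows that no other design is asymptotically
worse. It confirms the suggestion of Volfovsky and Hoff whenever both terms in
brackets are $o_P(\sqrt{\log m})$.

Later work on the matrix normal model has addressed different questions.
\citet{dkh} and \citet{dm} found sample sizes at which the likelihood is
bounded. There an unrestricted mean costs one replicate, which cannot be spared
when only one matrix is observed. \citet{hoff} described what invariant tests of
row covariance can achieve when the column covariance is unknown. Closer to our
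question is the work on residual-based tests for panel data, such as
\citet{fjlx} and \citet{tdk}. In particular, \citet{jr} showed that fitting an
effect for each period makes a test based on average correlations diverge, which
is the analogue of our endpoint $k=m$. The special difficulty with $T$ is that
it contains the log determinant of a square matrix. The smallest singular value
of $Z$ is of order $m^{-1/2}$, while removing the fitted mean changes $Z$ by a
matrix of norm about $\sqrt k$ even when $\kappa=1$. Consistency of the OLS
estimate therefore does not settle the matter.

Central limit theorems for log determinants are known for matrices with
independent entries \citep{nv,bpz}, for Wigner matrices \citep{bm}, and for
Gaussian sample correlation matrices, including the square case \citep{zhao}.
For Gaussian matrices with more general correlations, \citet{bbm} obtain the
exponential growth rate of the determinant, a much coarser scale than the one
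needed here. A residual matrix has a singular covariance, in general not of
Kronecker form, and its correlations need not be local. We know of no earlier
central limit theorem that covers it.

In the next section we decompose the test statistic and state a general result
on its null distribution when it is computed from residuals. In Section
\ref{sec:size} we construct the least favorable design and prove
\eqref{eq:main}. Section \ref{sec:ext} treats an undefined diagonal,
elliptically contoured errors and determinants under linear constraints. Section
\ref{sec:disc} is a discussion, and the longer proofs are in the Appendix.

\section{Likelihood ratio test based on residuals}\label{sec:lrt}

In this section we write $T$ as the difference of a matrix scaling term and a
log determinant, and describe how fitting the mean affects each. Limits are
taken as $m\to\infty$, and all quantities other than $\alpha\in(0,1)$ may depend
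on $m$. ``With high probability'' means with probability tending to one. We
write $\|\cdot\|$ for the Euclidean or Frobenius norm and $\|\cdot\|_\op$ for
the operator norm, and set
\[
s_m=\sqrt{2\log m},\qquad h=h(\kappa)=\frac{(\kappa-1)^2}{4\kappa}.
\]
We use without further comment that, for $n\le n'$, the singular values of an
$n\times n'$ standard normal matrix are within $\sqrt n+t$ of $\sqrt{n'}$ with
probability at least $1-2e^{-t^2/2}$ \citep{ds}.

\subsection{Test statistic and reference distribution}

Up to a constant, minus twice the mean zero log likelihood is
\[
\tr(\Sigma_\row^{-1}Y\Sigma_\col^{-1}Y^t)+m\log\det\Sigma_\row
+m\log\det\Sigma_\col .
\]
The statistic $T(Y)$ is its infimum under $H_0$ less its unrestricted infimum.
For nonsingular $Y$ the latter is $m^2+m\log\det(YY^t/m)$
\citep[Theorem 1]{vh}. For singular $Y$ the unrestricted likelihood is
unbounded, and we set $T(Y)=\infty$. Define
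\begin{align*}
C(Y)&=\inf_{a,b\in\mathbb R^m}\Big\{\frac1m\sum_{i,j}y_{ij}^2e^{a_i+b_j}
-\sum_ia_i-\sum_jb_j\Big\}-m,\\
L(Y)&=\log\det(YY^t)-\log(m-1)! .
\end{align*}
Writing the null row and column variances as $e^{-a_i}$ and $e^{-b_j}$ gives
\begin{equation}\label{eq:Tstar}
T^*(Y):=\frac1{s_m}\left\{\frac{T(Y)}m-\log\frac{m^m}{(m-1)!}\right\}
=\frac{C(Y)-L(Y)}{s_m}.
\end{equation}
Multiplying $Y$ on either side by a positive diagonal matrix changes $C$ and $L$
by the same amount, so it leaves $T$ unchanged. The residual test rejects when
$T(\hat\epsilon)$ exceeds the $1-\alpha$ quantile of $T(Z)$, where
$\hat\epsilon$ is the matrix of OLS residuals from \eqref{eq:model}.

Taking $a=b=0$ shows that
\begin{equation}\label{eq:Cupper}
C(Y)\le\|Y\|^2/m-m .
\end{equation}
The minimization in $C$ is the matrix scaling problem of \citet{sinkhorn}, and
its usual entropy dual gives a lower bound. We use the convention
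$0\log(\cdot)=0$.

\begin{lem}\label{lem:scaling}
There are absolute constants $c_0,c_1>0$ with the following property. Let
$(q_{ij})$ be a nonnegative $m\times m$ matrix with row sums $1+\xi_i$ and
column sums $1+\xi'_j$, where all $|\xi_i|,|\xi_j'|\le c_0$. Let $\mathcal I$
and $\mathcal J$ be nonempty sets of rows and columns such that
\begin{enumerate}
\item[(i)] $\xi_i=0$ for $i\notin\mathcal I$ and $\xi'_j=0$ for
$j\notin\mathcal J$;
\item[(ii)] $q_{ij}=y_{ij}^2/m$ on $\mathcal I\times\mathcal J$;
\item[(iii)] each row and column of the block $\mathcal I\times\mathcal J$ has
at least $0.9m$ cells with $|y_{ij}|\ge0.01$.
\end{enumerate}
Then
\[
C(Y)\ge\sum_{i,j}q_{ij}\log\frac{y_{ij}^2}{mq_{ij}}+\sum_i\xi_i
-c_1(\|\xi\|^2+\|\xi'\|^2).
\]
\end{lem}

The proof is in the Appendix. If the hypotheses hold with all rows in
$\mathcal I$ and all columns in $\mathcal J$, the lemma and \eqref{eq:Cupper}
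give
\begin{equation}\label{eq:Capprox}
C(Y)=\|Y\|^2/m-m+O(\|\xi\|^2+\|\xi'\|^2).
\end{equation}
This is the case for $Y=Z$ with high probability. Indeed, each row and column of
$Z$ then has at least $0.98m$ entries of absolute value at least $0.02$, and
each $\xi_i$ and $\xi_j'$ is distributed as $\chi^2_m/m-1$. Hence $C(Z)=O_P(1)$.
Also, $\det(ZZ^t)$ is distributed as a product of independent
$\chi^2_1,\dots,\chi^2_m$ variables, and $L(Z)/s_m$ converges in distribution to
$N(0,1)$ \citep[see][]{nv}. Therefore
\begin{equation}\label{eq:null}
T^*(Z)\overset d\to N(0,1),
\end{equation}
and the critical value for $T^*$ tends to $z_\alpha$.

\subsection{Covariance of the residuals}

By invariance, $T(\hat\epsilon)=T(R)$ for the standardized residual matrix
$R=D_\row^{-1/2}\hat\epsilon D_\col^{-1/2}$. We regard covariances as linear
operators on $\mathbb R^{m\times m}$. Such an operator $\Xi$ acts by
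$(\Xi Y)_{ij}=\sum_{i',j'}\Xi_{ij,i'j'}y_{i'j'}$, and its two partial traces are
the $m\times m$ matrices
\[
(\Xi_\row)_{ii'}=\sum_j\Xi_{ij,i'j},\qquad
(\Xi_\col)_{jj'}=\sum_i\Xi_{ij,ij'} .
\]
Both have the same trace as $\Xi$, and both are positive semidefinite if $\Xi$
is.

\begin{lem}\label{lem:cov}
Under \eqref{eq:model} with variance ratio at most $\kappa$, the matrix $R$ is
normal with mean zero and covariance $I-P+\Lambda$. Here $P$ is an orthogonal
projection of rank $k$, and $\Lambda$ is positive semidefinite of rank at most
$k$, with $P\Lambda=0$ and $\|\Lambda\|_\op\le h(\kappa)$.
\end{lem}

\begin{proof}
Let the columns of the $m^2\times k$ matrix $X$ be an orthonormal basis for the
span of the regressors, and let $D=D_\col\otimes D_\row$. Then $R=(I-\Pi)Z$,
where $\Pi=D^{-1/2}XX^tD^{1/2}$ is idempotent of rank $k$. Relative to the range
of $I-\Pi$ and its orthogonal complement,
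\[
I-\Pi=\begin{pmatrix}I&\Omega\\0&0\end{pmatrix},\qquad
(I-\Pi)(I-\Pi)^t=\begin{pmatrix}I+\Omega\Omega^t&0\\0&0\end{pmatrix},
\]
where $\Omega$ has $k$ columns. This is the stated form, and
$1+\|\Lambda\|_\op=\|\Pi\|_\op^2$.

The norm bound is the matrix Kantorovich inequality \citep{mo}. Rescale so that
$I\preceq D\preceq\kappa I$, and put $A=X^tDX$. Then $\|\Pi\|_\op^2$ is the
largest eigenvalue of $A^{1/2}X^tD^{-1}XA^{1/2}$. Since
$\kappa D^{-1}\preceq(1+\kappa)I-D$, this matrix is at most
$A\{(1+\kappa)I-A\}/\kappa$, whose eigenvalues are at most
$(1+\kappa)^2/(4\kappa)=1+h$.
\end{proof}

\subsection{Null distribution of the residual statistic}

Fitting the mean thus removes the variance in $k$ directions and inflates it in
at most $k$ others. The next theorem bounds the effect on $T$ through two
numbers. The first, $\lambda$, measures the total inflation. The second,
$\delta$, is the smallest fraction of its variance that a linear combination of
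rows, or of columns, retains after the projection.

\begin{thm}\label{thm:general}
Let $R=(I-P+\Lambda)^{1/2}Z$, where $P$ is an orthogonal projection, $\Lambda$
is positive semidefinite, $P\Lambda=0$, and both have rank $O(m)$. Put
\[
\lambda=\tr(\Lambda)/m,\qquad
\delta=1-\max(\|P_\row\|_\op,\|P_\col\|_\op)/m,
\]
and suppose that $\delta>0$ and $\lambda+\log(1/\delta)=O(s_m)$. On an enlarged
probability space there are a variable $L_0$ distributed as $L(Z)$, and a
standard normal matrix $Z'$ independent of $L_0$, such that:
\begin{enumerate}
\item[(a)] $C(R)$ and $L(R)-L_0$ are both $O_P(1+\lambda+\log(1/\delta))$.
\item[(b)] If at most one of the $2m$ eigenvalues of $P_\row$ and $P_\col$
exceeds $2m/3$, then
\[
C(R)-L(R)\le-L_0+\|\Lambda^{1/2}Z'\|^2/m+\log(1/\delta)+O_P(1+\sqrt\lambda).
\]
\end{enumerate}
\end{thm}

The proof is in the Appendix. Its main idea is to multiply $R$ on the left and
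right by fixed matrices, which changes the determinant by a known factor. The
matrices are chosen so that the product is $Z+\Xi Z$ for an operator $\Xi$ with
small partial traces. Although $\Xi Z$ is a function of $Z$, it then obeys the
moment bounds of an independent perturbation. This reduces the problem to the
determinant of a small noncentral Wishart matrix.

\section{Size calculations}\label{sec:size}

In this section we calculate the worst-case size. Define the nonnegative random
shift
\[
\mu_m=\frac1{s_m}\left\{\frac{h(\kappa)\,\chi^2_k}{m}+\log\frac m{m-k}\right\}.
\]

\begin{thm}\label{thm:size}
Under model \eqref{eq:model},
\[
\sup_{1\le k<m,\ \kappa\ge1}
\big|\alpha_m(k,\kappa)-\E\,\Phi(\mu_m-z_\alpha)\big|\to0 .
\]
For $m\le k<m^2$ and every $\kappa\ge1$, $\alpha_m(k,\kappa)=1$.
\end{thm}

The second statement is immediate. If the design includes an effect for each
receiver, then $\one^t\hat\epsilon=0$ and $T(\hat\epsilon)=\infty$. For the
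first, it suffices by passing to subsequences to consider sequences
$(k,\kappa)$ along which
\begin{equation}\label{eq:limits}
\frac{kh}{ms_m}\to\theta_1,\qquad \frac1{s_m}\log\frac m{m-k}\to\theta_2,
\qquad \theta_1,\theta_2\in[0,\infty].
\end{equation}
We prove the lower and upper bounds in turn. Both use the fact that
$\log(\chi^2_k/k)=O_P(1)$ uniformly in $k\ge1$.

\subsection{A least favorable design}\label{sub:example}

Divide the receivers into $k$ groups, each of size at least
$\lfloor m/k\rfloor$, and fit one mean to each group of columns. The fitted
matrix is $\one\one^tYN/m$, where $N$ is the rank $k$ projection that averages
within groups. Its diagonal entries are at most $2k/m$. Let $D_\col=I$, and let
$D_\row$ have $\lceil m/2\rceil$ diagonal entries equal to $1$ and the rest
equal to $\kappa$. Then
\[
R=Z-wg^t,\qquad
u=\frac{D_\row^{1/2}\one}{(\tr D_\row)^{1/2}},\quad
w=\frac{(\tr D_\row)^{1/2}}{m}D_\row^{-1/2}\one,\quad g=NZ^tu .
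\]
Here $\|u\|=1$, $u^tw=1$ and $\|g\|^2\sim\chi^2_k$. Also $\|w\|^2=1+h'$, where
$(1-m^{-2})h\le h'\le h$. Suppose first that $\theta_1<\infty$, so that
$\bar\lambda=kh/m$ is $O(s_m)$.

We begin with the determinant. Extend $u=u_1$ to an orthonormal basis for which
$w=u_1+\sqrt{h'}u_2$. The vectors $z_i=Z^tu_i$ are independent and standard
normal, and in this basis the rows of $R$ are
\[
z_1-g,\quad z_2-\sqrt{h'}g,\quad z_3,\ \dots,\ z_m .
\]
The squared determinant is the product of the squared distances from each row to
the span of its predecessors. The first of these is $\chi^2_{m-k}$. Since $g$ is
orthogonal to $z_1-g$, the second is, given $z_1$, a noncentral $\chi^2_{m-1}$
with noncentrality $h'\|g\|^2$. The others are independent
$\chi^2_{m-2},\dots,\chi^2_1$ variables, independent of $(z_1,z_2)$.
Consequently
\begin{equation}\label{eq:exL}
L(R)=L_1-\log\frac m{m-k}+O_P(1+\log(1+\bar\lambda)),
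\end{equation}
where $L_1=\log(m^2\chi^2_{m-2}\cdots\chi^2_1)-\log(m-1)!$ is independent of $g$
and $L_1/s_m\overset d\to N(0,1)$.

Next we evaluate $C(R)$. We have $\max_iw_i^2\le2\|w\|^2/m$ and
$\max_jg_j^2=O_P(k\log(m)/m)$. So the largest squared norm of a row or column of
$wg^t$ is $O_P(\log^2m)$, and $R$ inherits condition (iii) of Lemma
\ref{lem:scaling} from $Z$. The squared norms of the $i$th rows of $R$ and $Z$
differ by $w_i^2\|g\|^2-2w_i(Zg)_i$, and
\[
\sum_iw_i^2(Zg)_i^2\le\|Z\|_\op^2\,\|g\|^2\max_iw_i^2=O_P(m\log^2m).
\]
The vector $\xi$ for $R$ therefore differs from that for $Z$ by $o_P(1)$ in
norm. The same argument applies to $\xi'$. Since
$|w^tZg|\le\|Z\|_\op\|w\|\|g\|$, Equation \eqref{eq:Capprox} gives
\begin{equation}\label{eq:exC}
C(R)=\|R\|^2/m-m+O_P(1)=h\|g\|^2/m+O_P(1+\bar\lambda^{1/2}).
\end{equation}
The estimation error has rank one, so it adds only a logarithmic term to $L$. It
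is spread over many rows and columns, so diagonal rescaling cannot absorb it and
it enters $C$ in full.

By \eqref{eq:Tstar}, \eqref{eq:exL} and \eqref{eq:exC},
$T^*(R)=-L_1/s_m+\mu_m+o_P(1)$, with $\mu_m$ independent of $L_1$. The
distribution function of $L_1/s_m$ converges uniformly to $\Phi$, so the
rejection probability is $\E\,\Phi(\mu_m-z_\alpha)+o(1)$. This is the lower
bound when $\theta_1<\infty$.

If $\theta_1=\infty$, we can reduce $\kappa$ so that $\theta_1$ takes any
prescribed finite value. Since $\alpha_m$ is nondecreasing in $\kappa$, letting
that value grow shows that $\alpha_m(k,\kappa)\to1$.

\subsection{The matching upper bound}\label{sub:upper}

If $\theta_1$ or $\theta_2$ is infinite, then $\E\,\Phi(\mu_m-z_\alpha)\to1$ and
there is nothing to prove. Otherwise, take any sequence of designs and null
variances allowed in the definition of $\alpha_m(k,\kappa)$. By Lemma
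\ref{lem:cov}, Theorem \ref{thm:general} applies with
\begin{equation}\label{eq:lamdel}
\lambda\le kh/m,\qquad\delta\ge1-k/m .
\end{equation}

We check the condition in part (b). Any two eigenvalues of $P_\row$ sum to at
most $k$, and likewise for $P_\col$. For unit vectors $u$ and $v$, the operator
$Y\mapsto uu^tY+Yvv^t$ has one eigenvalue equal to $2$ and all others at most
$1$. The trace of its product with $P$ is $u^tP_\row u+v^tP_\col v$, which is
therefore at most $k+1$. Thus any two of the $2m$ eigenvalues sum to at most
$m$, and the condition holds.

Finally, $\|\Lambda^{1/2}Z'\|^2\le h\chi^2_k$, where $\chi^2_k$ is the squared
norm of the projection of $Z'$ on a fixed $k$-dimensional space containing the
range of $\Lambda$. Hence $T^*(R)\le-L_0/s_m+\mu_m+o_P(1)$, with $\mu_m$
independent of $L_0$. The rejection probability is at most
$\E\,\Phi(\mu_m-z_\alpha)+o(1)$, which completes the proof of Theorem
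\ref{thm:size}. \qed

\subsection{Range of validity}

\begin{thm}\label{thm:iff}
For sequences $1\le k<m^2$ and $\kappa\ge1$ in model \eqref{eq:model}, the
following are equivalent:
\begin{enumerate}
\item[(i)] $T^*(\hat\epsilon)$ has the same $N(0,1)$ limit as $T^*(\epsilon)$,
for every sequence of designs with $k$ regressors and of null variances with
ratio at most $\kappa$;
\item[(ii)] $\alpha_m(k,\kappa)\to\alpha$;
\item[(iii)] $k<m$ for all large $m$, $\ k\kappa=o(m\sqrt{\log m})$, and
$\log\{m/(m-k)\}=o(\sqrt{\log m})$.
\end{enumerate}
\end{thm}

\begin{proof}
Since $\kappa/4-1/2\le h\le\kappa/4$, for $k<m$ the two rate conditions in (iii)
say that $\theta_1=\theta_2=0$ in \eqref{eq:limits}. So (iii) implies (i), by
\eqref{eq:lamdel} and Theorem \ref{thm:general}(a). Applying (i) along a
sequence that nearly attains the supremum, and using \eqref{eq:null}, gives
(ii). If (ii) holds, Theorem \ref{thm:size} shows that $k<m$ eventually and that
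$\mu_m\to0$ in probability, which forces $\theta_1=\theta_2=0$.
\end{proof}

Three cases illustrate these results.
\begin{enumerate}
\item If $\kappa$ is bounded, the test is asymptotically valid for every design
with $k\le0.99m$. No condition on leverages or on the distribution of the
covariates is needed.
\item Suppose that only an intercept is fitted, and that half of the senders
have variance $1$ and the others $1/(m\log m)$. The intercept is estimated with
variance at most $m^{-2}$. Even so, this variance ratio is outside the range of
validity, since $\alpha_m(1,m\log m)\to1$. Section \ref{sub:example} shows that
this limit is approached by intercept models with two sender variances whose
ratio is at most $m\log m$.
\item If $\kappa=1$ and $m-k\sim me^{-\theta s_m}$ for a fixed $\theta>0$, the
worst-case size tends to $\Phi(\theta-z_\alpha)$. For $\theta=1$ and
$\alpha=0.05$ this is about $0.26$.
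\end{enumerate}

\section{Extensions}\label{sec:ext}

\paragraph{Missing diagonal:}
When the $y_{ii}$ are undefined, \citet{vh} fit the regression to the other
entries, set the diagonal residuals to zero, and calibrate with a standard
normal matrix $\tilde Z$ whose diagonal is set to zero. Let $P_0$ be the
projection onto diagonal matrices. It has rank $m$, and both of its partial
traces equal $I$. Theorem \ref{thm:general}(a) with $P=P_0$ and $\Lambda=0$
gives $T^*(\tilde Z)\overset d\to N(0,1)$.

With $k<m$ regressors, the proof of Lemma \ref{lem:cov} applies on the space of
off-diagonal entries. The zero-filled standardized residuals therefore have
covariance $I-(P_0+P)+\Lambda$, with $P$ and $\Lambda$ as in that lemma and
orthogonal to $P_0$. Adding $P_0$ raises each eigenvalue of the partial traces
by one. So $\delta\ge1-(k+1)/m$, and any two of these eigenvalues sum to at most
$m+2$. When $\theta_2<\infty$ this changes the bound on $\log(1/\delta)$ by
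$o(1)$, and Section \ref{sub:upper} applies as before. Hence the right side of
\eqref{eq:main} is an upper bound for the size of the zero-filled test, and
condition (iii) of Theorem \ref{thm:iff} is sufficient for its statistic to have
the $N(0,1)$ limit. We do not prove a matching lower bound for this version.

\paragraph{Elliptically contoured errors:}
Suppose that $Z$ in \eqref{eq:model} is replaced by a matrix with a spherically
symmetric density on $\mathbb R^{m\times m}$. The residuals are linear in this
matrix and $T$ is scale invariant, so $T(\hat\epsilon)$ depends only on its
direction, which is uniform. Theorems \ref{thm:size} and \ref{thm:iff} therefore
hold unchanged.

\paragraph{Determinants under linear constraints:}
\citet{dieudonne} proved that every subspace of $\mathbb R^{m\times m}$ of
codimension less than $m$ contains a nonsingular matrix. The next result says
that, until the codimension is very near $m$, a typical member of the subspace
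has the same limit law for its determinant as an unconstrained matrix.

\begin{thm}\label{thm:det}
Let $R$ be standard normal on a subspace of $\mathbb R^{m\times m}$ of
codimension $k\ge1$. Then $L(R)/s_m\overset d\to N(0,1)$ for every sequence of
such subspaces if and only if $k<m$ for all large $m$ and
$\log\{m/(m-k)\}=o(\sqrt{\log m})$.
\end{thm}

\begin{proof}
Sufficiency is Theorem \ref{thm:general}(a) with $\Lambda=0$. For necessity, use
\eqref{eq:exL} with $\kappa=1$ when $k<m$, and a subspace of matrices with a
zero row when $k\ge m$.
\end{proof}

\section{Discussion}\label{sec:disc}

The residual test can fail in two ways, and in the worst case their effects add.
The regressors may use up almost all the variation in one linear combination of
the rows, which makes the determinant too small. Or OLS may carry noise from
variable nodes to precise ones, where it resembles a common factor. The second
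effect arises because $T$ is invariant to rescaling the nodes and OLS is not. It
is governed by the efficiency of OLS: the proof of Lemma \ref{lem:cov} shows
that
\[
\tr\Lambda=\tr\{{\rm cov}(\hat\beta_{\rm OLS})\,
{\rm cov}(\hat\beta_{\rm GLS})^{-1}\}-k,
\]
where GLS denotes generalized least squares with the true variances. Theorem
\ref{thm:general}(a) can therefore justify the test for a particular design and
variance pattern even when the worst-case conditions fail.

Our results have several limits. They concern a single matrix, and do not cover
the replicated version of the test. The lower bound applies to this test with
OLS residuals, and not to every test of $H_0$. The approximation neglects bounded
terms relative to $\sqrt{2\log m}$, so \eqref{eq:main} should not be used to
calibrate the test in small networks. It remains open whether weighted least
squares with estimated weights removes the dependence on $\kappa$.

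\appendix
\section{Proofs}

\begin{proof}[Proof of Lemma \ref{lem:scaling}]
For $x,p\ge0$ and real $t$ we have $xe^t-pt\ge p+p\log(x/p)$. Summing this over
cells, with $x=y_{ij}^2/m$ and $t=a_i+b_j$, shows that
\begin{equation}\label{eq:dual}
C(Y)\ge\sum_{i,j}p_{ij}\log\frac{y_{ij}^2}{mp_{ij}}
\quad\text{for every doubly stochastic }(p_{ij}).
\end{equation}
We obtain such a matrix by correcting $(q_{ij})$. Since
$\sum_i\xi_i=\sum_j\xi'_j$, the matrix on $\mathcal I\times\mathcal J$ with
entries
\[
f_{ij}=\frac{\xi_i}{|\mathcal J|}+\frac{\xi'_j}{|\mathcal I|}
-\frac{\sum_l\xi_l}{|\mathcal I||\mathcal J|}
\]
has row sums $\xi_i$ and column sums $\xi'_j$.

Call a cell of the block \emph{large} if $|y_{ij}|\ge0.01$. By (iii), for each
$(i,j)$ in the block there are at least $0.9m\times0.8m$ pairs $(i',j')$ for
which $(i,j')$, $(i',j')$ and $(i',j)$ are all large. Masses $+1,-1,+1$ on these
three cells have the same margins as a unit mass at $(i,j)$. Spread each
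$f_{ij}$ equally over these configurations and add the results. This gives a
matrix $(f^*_{ij})$, supported on large cells, with the same margins as
$(f_{ij})$. Counting the configurations that use a given cell,
\[
|f^*_{ij}|\le\frac2{m^2}\Big(m\sum_{j'}|f_{ij'}|+m\sum_{i'}|f_{i'j}|
+\sum_{i',j'}|f_{i'j'}|\Big)\le\frac cm(|\xi_i|+|\xi'_j|+\bar\xi),
\]
where $c$ is absolute and $\bar\xi=\sum_l(|\xi_l|+|\xi'_l|)/m$.

On large cells $q_{ij}\ge10^{-4}/m$. So if $c_0$ is small enough, the matrix
$p_{ij}=q_{ij}-f^*_{ij}$ is doubly stochastic and positive on these cells, where
it satisfies
\[
p_{ij}\log(q_{ij}/p_{ij})\ge p_{ij}(1-p_{ij}/q_{ij})
=f^*_{ij}-f^{*2}_{ij}/q_{ij}\ge f^*_{ij}-10^4mf^{*2}_{ij}.
\]
Now use \eqref{eq:dual}, together with $\sum f^*_{ij}=\sum\xi_i$ and
$m\sum f_{ij}^{*2}=O(\|\xi\|^2+\|\xi'\|^2)$.
\end{proof}

The proof of Theorem \ref{thm:general} needs three more lemmas. For an operator
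$\Xi$, not necessarily symmetric, let
\[
\nu(\Xi)=\max(\|\Xi\|,\|\Xi_\row\|,\|\Xi_\col\|,|\tr\Xi|).
\]
We call a sequence of operators \emph{balanced} if
$\nu(\Xi)\le m^{1/2+o(1)}$.

\begin{lem}\label{lem:haar}
Let $U$ and $V$ be independent and uniform on the orthogonal group $O(m)$. For a
fixed operator $\Xi$ and fixed $m\times m$ matrices $G_l$, put
$\Delta_l=U^t\,\Xi(UG_lV^t)\,V$ and $\sigma_l=\nu(\Xi)\|G_l\|/m^2$. For each
$j\ge1$ there is a constant $c$ such that, for all large $m$ and all fixed
conformable matrices $H_l$,
\begin{align}
\E\{\tr(\Delta_1H_1\cdots\Delta_jH_j)\}^2
&\le c\prod_{l=1}^j\sigma_l^2\|H_l\|^2,\label{eq:w1}\\
\E\|H_0\Delta_1H_1\cdots\Delta_jH_j\|^2
&\le c\,\|H_0\|^2\prod_{l=1}^j\sigma_l^2\|H_l\|^2,\label{eq:w2}\\
\E\{\tr(H_1\Delta_1H_2\Delta_1^t)\}^2
&\le c\,\sigma_1^4\prod_{l=1}^2(\|H_l\|+|\tr H_l|)^2.\label{eq:w3}
\end{align}
\end{lem}

\begin{proof}
By \citet[Corollary 3.4 and Theorem 3.13]{cs},
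\[
\E\prod_{l=1}^{2n}U_{a_lb_l}
=\sum_{\pi,\pi'}1_\pi(a)\,1_{\pi'}(b)\,{\rm Wg}(\pi,\pi').
\]
The sum is over pairings of $\{1,\dots,2n\}$, the factor $1_\pi(a)$ indicates
that indices paired by $\pi$ are equal, and ${\rm Wg}=O(m^{-n})$ for fixed $n$.

We also use an elementary bound. Suppose that all the indices of several arrays
are paired and summed, and that no pair lies within a single array. Then the
result is at most the product of the Frobenius norms in absolute value. To see
this, merge two arrays by summing over all the indices they share. By
Cauchy--Schwarz the merged array has norm at most the product of their norms,
and it has no internal pair, so the step can be repeated.

The square in \eqref{eq:w1} has degree $4j$ in each of $U$ and $V$. The first
index of each entry of $U$ is a row index of a copy of $\Xi$, and the first
index of each entry of $V$ is a column index of a copy of $\Xi$. The second
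indices belong to the $G_l$ and $H_l$. The expectation is thus a bounded number
of terms, each $O(m^{-4j})$ times the product of two paired sums.

The first sum involves $2j$ copies of $\Xi$. Pairs within a copy turn it into
$\Xi_\row$, $\Xi_\col$ or $\tr\Xi$, so this sum is at most $\nu(\Xi)^{2j}$. The
second involves two copies of each $G_l$ and $H_l$. Each of these has one index
attached to $U$ and one attached to $V$, so it has no internal pair, and the sum
is at most $\prod\|G_l\|^2\|H_l\|^2$. This proves \eqref{eq:w1}.

For \eqref{eq:w2}, apply \eqref{eq:w1} to the $(a,b)$ entry, replacing $H_j$ by
$H_je_be_a^tH_0$ with $e_a,e_b$ coordinate vectors, and sum over $a$ and $b$.
The proof of \eqref{eq:w3} is that of \eqref{eq:w1} with $j=2$, except that the
two indices of $H_1$ or of $H_2$ may now be paired with each other, which
produces its trace.
\end{proof}

\begin{lem}\label{lem:wishart}
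Let $W$ be an $r\times r$ standard normal matrix and let $M$ be fixed. On an
enlarged probability space,
\[
\log\det(W+M)^2=\sum_{j=1}^r\log x_j+\eta,
\]
where the $x_j\sim\chi^2_j$ are independent and
\[
\eta\ge\log\Big(1+\frac{\zeta}{\max_jx_j}\Big),\qquad
\E\,\eta\le3\log\det(I+eMM^t/r),
\]
for a variable $\zeta\ge0$ with mean $\|M\|^2$ and variance $4\|M\|^2$.
\end{lem}

\begin{proof}
The moments of the noncentral generalized variance
(\citealp{constantine}; \citealp[Section 10.3]{muirhead}) are, for real
$t\ge0$,
\[
\E|\det(W+M)|^{2t}=\sum_\gamma p_\gamma\prod_{j=1}^r
\E\big(\chi^2_{j+2\gamma_{r+1-j}}\big)^t,\qquad
p_\gamma=e^{-\|M\|^2/2}\,\frac{\mathcal C_\gamma(MM^t/2)}{|\gamma|!}.
\]
Here $\gamma$ ranges over partitions with at most $r$ parts. The zonal
polynomials $\mathcal C_\gamma$ are nonnegative on positive semidefinite
matrices, and $\sum_{|\gamma|=n}\mathcal C_\gamma(A)=(\tr A)^n$. So
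$(p_\gamma)$ is a probability distribution, under which $|\gamma|$ is Poisson
with mean $\|M\|^2/2$.

By uniqueness of Mellin transforms we may write
$\det(W+M)^2=\prod_j(x_j+x'_j)$, where $\gamma$ has distribution $(p_\gamma)$
and, given $\gamma$, the variables $x_j\sim\chi^2_j$ and
$x'_j\sim\chi^2_{2\gamma_{r+1-j}}$ are independent. Take
$\eta=\sum_j\log(1+x'_j/x_j)$ and $\zeta=\sum_jx'_j$. The lower bound on $\eta$
and the moments of $\zeta$ follow.

The digamma function satisfies $\psi'(x)\le1/x+1/x^2\le3/x$ for $x\ge1/2$. Hence
$\E(\eta\mid\gamma)\le3\log\prod_j(1+2\gamma_{r+1-j}/j)$, and Jensen's
inequality gives $\E\,\eta\le3\log\{\E\det(W+M)^2/r!\}$. Take $M$ diagonal
without loss of generality, and expand in the principal minors of $W$, which are
orthogonal in mean square. This gives
$\E\det(W+M)^2=\sum_j(r-j)!\,\mathsf e_j$, where $\mathsf e_j$ is the $j$th
elementary symmetric function of the eigenvalues of $MM^t$. The result follows
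from $r!/(r-j)!\ge(r!)^{j/r}\ge(r/e)^j$.
\end{proof}

\begin{lem}\label{lem:balanced}
Let $\Xi$ be balanced. On an enlarged probability space there are a variable
$L_0$ distributed as $L(Z)$, and a standard normal matrix $Z'$ independent of
$L_0$, such that:
\begin{enumerate}
\item[(a)] $L(Z+\Xi Z)-L_0\ge\log(1+\|\Xi Z\|^2/m)-O_P(1)$.
\item[(b)] If $\Xi'$ is balanced and the matrices in the range of $\Xi-\Xi'$
have uniformly bounded rank, then
\[
L(Z+\Xi Z)-L_0=O_P\big(1+\|\Xi'\|^2/m+\log(1+\|\Xi\|^2/m)\big).
\]
\item[(c)] $\E\|\Theta(Z-Z')\|^2\le4\|\Theta\|^2/m$ for every fixed operator
$\Theta$.
\end{enumerate}
\end{lem}

\begin{proof}
Write $x\prec y$ if $x=O_P(m^ty)$ for every $t>0$. As in \citet{nv}, we treat
the last few rows separately. Let $r=\lfloor m^{1/4}\rfloor$ and $n=m-r$. Rotate
a standard normal matrix by the singular vectors of its first $n$ rows, and then
by independent uniform rotations. This shows that we may take
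\[
Z=UGV^t,\qquad G=\begin{pmatrix}S&0\\G_{21}&W\end{pmatrix},
\]
with $U,V,S,G_{21},W$ independent. Here $U$ and $V$ are uniform on $O(m)$, the
diagonal matrix $S$ holds the ordered singular values of an $n\times m$ standard
normal matrix, and $G_{21}$ and $W$ are standard normal. Put
\[
\Delta=U^t(\Xi Z)V,\quad
H=\begin{pmatrix}S^{-1}&0\\0&0\end{pmatrix},\quad
F=(-G_{21}S^{-1},\ I_r),\quad J=(0,\ I_r),\quad K=H\Delta .
\]
Subtract $G_{21}S^{-1}$ times the first $n$ rows of $G+\Delta$ from its last $r$
rows, and take a Schur complement. If $I+K$ is invertible, this gives
\begin{equation}\label{eq:schur}
\det(G+\Delta)=\det S\,\det(I+K)\,\det(W+\tilde M),\qquad
\tilde M=F\Delta(I+K)^{-1}J^t .
\end{equation}

\emph{Step 1: the sizes of $H$ and $F$.}
The inverse Wishart mean gives $\E\|H\|^2=n/(r-1)$, so
$\|H\|\prec(m/r)^{1/2}$. By rotation invariance, $G_{21}S^{-2}G_{21}^t$ has the
same law when $S^2$ is replaced by an $n\times n$ Wishart matrix with $m$
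degrees of freedom. Given $G_{21}$, its inverse is then an $r\times r$ Wishart
matrix with $2r$ degrees of freedom and scale $(G_{21}G_{21}^t)^{-1}$
\citep[Theorem 3.2.11]{muirhead}. So with high probability all eigenvalues of
$FF^t$ lie in $[m/(6r),6m/r]$, and
\begin{equation}\label{eq:F}
f:=\|F\|^2/m\in[1/6,6],\qquad\|F^tF\|\le6mr^{-1/2}.
\end{equation}

\emph{Step 2: the factor $\det(I+K)$.}
Apply Lemma \ref{lem:haar} conditionally on $G$. Since $\|G\|\prec m$, each
factor $\Delta$ has $\sigma\prec m^{-1/2}$. For fixed $j\ge1$ we obtain
\[
|\tr K^j|\prec r^{-j/2},\qquad\|K^j\|\prec m^{1/2}r^{-j/2}.
\]
In particular $\|K^5\|=o_P(1)$. By Schur's inequality the eigenvalues $\omega_i$
of $K$ satisfy $\sum|\omega_i|^{10}\le\|K^5\|^2$. So with high probability
$\det(I+K)>0$, and
\[
\log\det(I+K)=\sum_{j=1}^9\frac{(-1)^{j-1}}j\tr K^j+O(\|K^5\|^2)=o_P(1).
\]
Also $(I+K)^{-1}=(I+K^5)^{-1}\sum_{j=0}^4(-K)^j$, so
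$\|(I+K)^{-1}\|_\op\prec m^{1/2}$.

\emph{Step 3: removing the dependence on $W$.}
Expand
\begin{equation}\label{eq:expand}
\tilde M=\sum_{j=0}^{15}(-1)^jF\Delta K^jJ^t+F\Delta K^{16}(I+K)^{-1}J^t .
\end{equation}
By \eqref{eq:w2}, the $j$th term has norm $\prec r^{(1-j)/2}$. The remainder has
norm $\prec m^{1/2}r^{-8}m^{1/2}\prec m^{-1}$.

Let $G_0$ be $G$ with $W$ replaced by zero, and let
$\Delta_0=U^t\,\Xi(UG_0V^t)\,V$. Put $M=F\Delta_0(I+H\Delta_0)^{-1}J^t$, or
$M=0$ if the inverse does not exist. Then $M$ is independent of $W$, and Step 2
and \eqref{eq:expand} apply equally to $\Delta_0$. The difference between the
$j$th terms of the two expansions is a sum of $2^{j+1}-1$ products, each
containing a factor $\Delta-\Delta_0$. Since $\|G-G_0\|\prec r$, that factor has
$\sigma\prec m^{-1/2}(r/m)$. Hence
\begin{equation}\label{eq:M}
\|\tilde M-M\|\prec r^{3/2}/m,\qquad\|M-F\Delta J^t\|\prec1 .
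\end{equation}

Given $M$, the distance from a row of $W+M$ to the span of the other rows is
less than $t$ with probability at most $t$. The reciprocals of these distances
are the column norms of the inverse, so $\|(W+M)^{-1}\|=O_P(r^{3/2})$. The trace
norm of $(W+M)^{-1}(\tilde M-M)$ is therefore $\prec r^3/m\le m^{-1/4}$, and
\eqref{eq:schur} becomes
\[
\log\det(Z+\Xi Z)^2=\log\det S^2+\log\det(W+M)^2+o_P(1).
\]
Apply Lemma \ref{lem:wishart} conditionally on $(U,V,S,G_{21})$. The resulting
$x_1,\dots,x_r$ are independent of these variables. Since $\det S^2$ is
distributed as a product of independent $\chi^2_{r+1},\dots,\chi^2_m$ variables,
\[
L_0=\log\det S^2+\sum_{j=1}^r\log x_j-\log(m-1)!
\]
is distributed as $L(Z)$, and
\begin{equation}\label{eq:eta}
L(Z+\Xi Z)=L_0+\eta+o_P(1).
\end{equation}

\emph{Step 4: the noncentrality.}
The matrices $F_0=F^tF-fI$ and $J_0=J^tJ-(r/m)I$ have trace zero, and
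\[
\|F\Delta J^t\|^2=f\,\frac rm\|\Delta\|^2+\tr(F_0\Delta J^tJ\Delta^t)
+f\tr(\Delta J_0\Delta^t).
\]
By \eqref{eq:w3} and \eqref{eq:F}, the last two terms are
$\prec m^{-1}\cdot mr^{-1/2}\cdot r$ and $\prec m^{-1}\cdot m\cdot r^{1/2}$.
Both bounds equal $r^{1/2}$, so
\begin{equation}\label{eq:ncp}
\|F\Delta J^t\|^2/r=f\,\|\Xi Z\|^2/m+o_P(1).
\end{equation}
By \eqref{eq:M}, the same formula holds for $\|M\|^2/r$. With high probability
$\max_jx_j\le2r$, and Chebyshev's inequality gives
$\zeta\ge\|M\|^2/2-O_P(1)$. Part (a) now follows from \eqref{eq:eta} and the
lower bound in Lemma \ref{lem:wishart}.

For (b), let $d$ be the bound on the ranks and put
$M'=M-FU^t\{(\Xi-\Xi')Z\}VJ^t$. Then $M-M'$ has rank at most $d$. By
\eqref{eq:M}, and by \eqref{eq:ncp} applied to $\Xi'$, we have
$\|M'\|^2/r=O_P(1+\|\Xi'\|^2/m)$. The $(i+d)$th largest singular value of $M$ is
at most the $i$th largest of $M'$, so
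\[
\log\det(I+eMM^t/r)\le d\log(1+e\|M\|^2/r)+e\|M'\|^2/r .
\]
Since $\eta\ge0$, the bound on its conditional mean and Markov's inequality give
(b).

\emph{Step 5: the matrix $Z'$.}
Let $G'$ be $G$ with $S$ and $W$ replaced by fresh independent copies, and put
$Z'=UG'V^t$. This is a standard normal matrix independent of
$(S,x_1,\dots,x_r)$, and hence of $L_0$. Each singular value is a $1$-Lipschitz
function of the matrix, so it has variance at most one by the Gaussian
Poincar\'e inequality. Thus $\E\|G-G'\|^2\le2n+2r^2\le4m$. For a fixed matrix
$A$, the entries of $UAV^t$ are uncorrelated with mean zero and variance
$\|A\|^2/m^2$. Part (c) follows.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:general}]
Let $\rho=1+\sqrt\lambda$. The hypotheses imply $\rho/\delta=m^{o(1)}$. Write
$A\boxtimes B$ for the operator $Y\mapsto AYB^t$. For any operator $\Xi$, the
definitions and Cauchy--Schwarz give
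\begin{equation}\label{eq:pt}
\{(A\boxtimes I)\Xi\}_\row=A\,\Xi_\row,\qquad
\|\{(I\boxtimes B)\Xi\}_\row\|\le\|B\|\,\|\Xi\|,
\end{equation}
and the same holds with rows and columns exchanged. In particular, multiplying
$\Xi$ on the left by $A\boxtimes I$ or $I\boxtimes A$ multiplies $\nu(\Xi)$ by
at most $\|A\|$.

\emph{Step 1: balancing.}
The rescaling used here resembles one step of the flip-flop algorithm
\citep{dutilleul}, applied to the square root of the covariance. That square
root is $\Gamma=I-P+\Lambda'$, where $\Lambda'=(I+\Lambda)^{1/2}-I$. The
operator $\Lambda'$ is positive semidefinite, has rank $O(m)$, and satisfies
$\|\Lambda'\|^2\le\lambda m$. Hence $\tr\Lambda'=O(\rho m)$ and
$\|\Gamma-I\|=O(\rho\sqrt m)$. Let
\[
A=\Gamma_\row/m,\qquad B=\Gamma_\col/m,\qquad\tau=\tr(A-I)=\tr(B-I).
\]
Then $A\succeq I-P_\row/m\succeq\delta I$, and $A-I$ has trace norm $O(\rho)$.
So $\tau=O(\rho)$, and $A^{-1}-I$ has trace norm at most $m^{o(1)}$. The same
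statements hold for $B$. Define
\[
\Gamma_1=(A^{-1}\boxtimes B^{-1})\Gamma,\qquad\Xi=(1+\tau/m)\Gamma_1-I .
\]

We claim that $\Xi$ is balanced. First,
\begin{equation}\label{eq:Theta}
\Xi=(A^{-1}\boxtimes B^{-1})\Theta,\qquad
\Theta=(1+\tau/m)\Gamma-A\boxtimes B,\qquad\|\Theta\|=O(\rho\sqrt m),
\end{equation}
so $\|\Xi\|=O(\rho\sqrt m/\delta^2)$. Next, by \eqref{eq:pt},
\[
(\Gamma_1)_\row=mI+A^{-1}Q,\qquad Q=[\{I\boxtimes(B^{-1}-I)\}\Gamma]_\row,
\]
and
\[
\|Q\|\le\sqrt m\,|\tr(B^{-1}-I)|+\|B^{-1}-I\|\,\|\Gamma-I\|\le m^{1/2+o(1)}.
\]
Therefore $\Xi_\row=\tau I+(1+\tau/m)A^{-1}Q$ has norm at most $m^{1/2+o(1)}$,
and by symmetry so does $\Xi_\col$. Finally,
$\tr Q=m\tr\{(B^{-1}-I)B\}=-m\tau$, so
\[
\tr\Xi=-\tau^2+(1+\tau/m)\tr\{(A^{-1}-I)Q\},
\]
which is at most $m^{1/2+o(1)}$ in absolute value. This proves the claim. Take
$L_0$ and $Z'$ from Lemma \ref{lem:balanced}.

\emph{Step 2: the determinant in part (a).}
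Call an eigenvalue of $A$ or $B$ \emph{small} if it is less than $1/3$. The
number of small eigenvalues is at most the number of eigenvalues of $P_\row$ and
$P_\col$ above $2m/3$, which is bounded. We have
$Z+\Xi Z=(1+\tau/m)A^{-1}RB^{-1}$, and $|\log x|\le3|x-1|$ for $x\ge1/3$. It
follows that
\begin{equation}\label{eq:LR}
L(R)=L(Z+\Xi Z)+2\sum_{a\ \rm small}\log a+O(\rho).
\end{equation}

Let $\Pi_A$ and $\Pi_B$ project onto the eigenspaces of $A$ and $B$ for the
eigenvalues that are not small, and put $\Xi'=(\Pi_A\boxtimes\Pi_B)\Xi$. The
matrices $I-\Pi_A$ and $I-\Pi_B$ have bounded rank. So the matrices in the range
of $\Xi-\Xi'$ have bounded rank, and $\Xi'$ is balanced by the remark after
\eqref{eq:pt}. By \eqref{eq:Theta}, $\|\Xi'\|\le9\|\Theta\|=O(\rho\sqrt m)$.
Lemma \ref{lem:balanced}(b) and \eqref{eq:LR} now give
$L(R)-L_0=O_P(\rho^2+\log(1/\delta))$, as required.

\emph{Step 3: part (b).}
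We first show that
\begin{equation}\label{eq:Llower}
L(R)\ge L_0+\log\delta-O_P(\rho).
\end{equation}
If there is no small eigenvalue, this follows from \eqref{eq:LR} and Lemma
\ref{lem:balanced}(a). Otherwise there is exactly one. By symmetry suppose that
$Au=au$, with $\|u\|=1$ and $\delta\le a<1/3$.

The eigenvalues of $\Gamma$ are zero or at least one, so
$\Gamma^2\succeq\Gamma$ and $\E\|u^tR\|^2=u^t(\Gamma^2)_\row u\ge ma$. If $x$ is
a nonnegative quadratic form in centered normal variables with $\E x=1$, then
$\Pr(x\le t)\le e\,\E e^{-x/t}\le e(1+2/t)^{-1/2}$. Hence
$\log(\|u^tR\|^2/m)\ge\log a-O_P(1)$. Now
\[
\|u^tZ\|+\|\Xi Z\|\ge\|u^t(Z+\Xi Z)\|
\ge\frac{1+\tau/m}{a\,\|B\|_\op}\,\|u^tR\| ,
\]
while $\|u^tZ\|=O_P(\sqrt m)$ and $\|B\|_\op=O(\rho)$. Therefore
\[
\log(1+\|\Xi Z\|^2/m)\ge\log(1/a)-O_P(\rho).
\]
By Lemma \ref{lem:balanced}(a), this recovers half of the term $2\log a$ in
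\eqref{eq:LR}, which proves \eqref{eq:Llower}.

Next, $\|R\|^2\le\|Z\|^2+\|\Lambda^{1/2}Z\|^2$, and Lemma
\ref{lem:balanced}(c) gives $\E\|\Lambda^{1/2}(Z-Z')\|^2\le4\lambda$. So by
\eqref{eq:Cupper}, $C(R)\le\|\Lambda^{1/2}Z'\|^2/m+O_P(1)$. Together with
\eqref{eq:Llower}, this proves (b).

\emph{Step 4: the scaling term in part (a).}
The mean and variance of $\|R\|^2$ show that $\|R\|^2/m-m=O_P(\rho^2)$. In view
of \eqref{eq:Cupper}, it remains to bound $C(R)$ from below. This concerns only
the law of $R$, so we may write
\[
R=(I-P)Z+\Delta_+=Z+\Delta,\qquad\Delta=\Delta_+-PZ,
\]
where $\Delta_+$ is normal with covariance $\Lambda$ and independent of $Z$.
Then $\|\Delta\|^2=O_P(\rho^2m)$.

Fix a small constant $t>0$. Call row $i$ \emph{exceptional} if
$(P_\row)_{ii}>tm$, or if the $i$th row of $\Delta_+$ has squared norm above
$tm$. Define exceptional columns in the same way. The total number $b$ of
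exceptional rows and columns is $O_P(\rho^2)$. Let $\mathcal I$ and $\mathcal J$
consist of the other rows and columns. The norm of the $i$th row of $PZ$ is a
$1$-Lipschitz function of $Z$ with mean square $(P_\row)_{ii}$. By Gaussian
concentration, with high probability every row of $\Delta$ in $\mathcal I$ and
every column in $\mathcal J$ has norm at most $3\sqrt{tm}$. Such a row or column
has at most $9\cdot10^4tm$ entries above $0.01$ in absolute value. So for small
$t$, condition (iii) of Lemma \ref{lem:scaling} holds for $R$ with high
probability.

Put $q_{ij}=R_{ij}^2/m$ on $\mathcal I\times\mathcal J$. For an exceptional row
$i$, let $\delta_i=1-(P_\row)_{ii}/m\ge\delta$. Given $\Delta_+$, the variances
of the entries in this row are at most one and sum to $\delta_im$. So at least
$\delta_im/2$ of them are at least $\delta_i/2$. On the event
$b\le\delta m/6$, which has high probability, at least $\delta_im/3$ of these
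cells are in columns of $\mathcal J$. Let row $i$ of $(q_{ij})$ be the uniform
distribution on those cells, and treat exceptional columns in the same way.
Conditions (i) and (ii) of the lemma then hold.

On the cells chosen for row $i$ we have $mq_{ij}\le3/\delta_i$, and the
conditional density of $R_{ij}$ is at most $\delta_i^{-1/2}$. The negative part
of $\sum_jq_{ij}\log\{R_{ij}^2/(mq_{ij})\}$ therefore has conditional mean
$O(1+\log(1/\delta_i))$. Only a bounded number of the $\delta_i$ are below
$1/2$, and the same holds for columns. Hence
\begin{equation}\label{eq:entropy}
\sum_{i,j}q_{ij}\log\frac{R_{ij}^2}{mq_{ij}}\ge-O_P(\rho^2+\log(1/\delta)).
\end{equation}

It remains to bound the margins. Write $Z_{i\cdot}$ and $\Delta_{i\cdot}$ for
the $i$th rows. With high probability, for all $i\in\mathcal I$,
\[
|\xi_i|\le\Big|\frac{\|Z_{i\cdot}\|^2}m-1\Big|
+\frac{5\|\Delta_{i\cdot}\|}{\sqrt m}
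+\frac bm\Big(\max_{l,j}Z_{lj}^2+\frac3\delta\Big),
\]
and the last term is $O_P(m^{-1+o(1)})$. So for small $t$ we have
$\max_i|\xi_i|\le c_0$ with high probability, and $\|\xi\|^2=O_P(\rho^2)$. The
same holds for $\xi'$. Finally, with high probability the sum of $R_{ij}^2$
outside $\mathcal I\times\mathcal J$ is at most $4bm+2\|\Delta\|^2$, so
\[
\sum_i\xi_i\ge\frac1m\sum_{\mathcal I\times\mathcal J}R_{ij}^2-m
\ge-O_P(\rho^2).
\]
Lemma \ref{lem:scaling} and \eqref{eq:entropy} give
$C(R)\ge-O_P(\rho^2+\log(1/\delta))$, which completes the proof.
\end{proof}

\end{document}
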